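# The Complexity of Effective Resistance in Polynomially Conditioned Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Young, Scardovi and Leonard extended effective resistance to directed graphs by means of a Lyapunov equation. An undirected resistance can be computed in nearly linear time, but general methods for a directed one take at least quadratic time, even in a sparse graph. We consider connected digraphs with $N$ nodes and $M$ edges in which the product of the largest out-degree and the Kirchhoff index is polynomial in $N$. We give a randomized algorithm that computes any one resistance to inverse-polynomial accuracy in $MN^{1/2+o(1)}$ arithmetic operations. At $\varepsilon^{-2}$ times this cost, it builds a table from which every resistance can be read within a factor $1\pm\varepsilon$. The method also evaluates consensus trajectories on any digraph at polynomially large times. We then prove that, under the $k$-Cycle Hypothesis, the resulting exponent $3/2$ for sparse graphs is optimal at inverse-polynomial accuracy, even for balanced graphs.

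## I. Introduction

Effective resistance measures how well two nodes of an undirected graph are connected when all paths between them are taken into account [1]. Much of its usefulness in large networks comes from its low cost. One resistance is obtained from one Laplacian linear system, which can be solved to high accuracy in nearly linear time [2]. Logarithmically many such systems approximate all resistances at once [3].

Young, Scardovi and Leonard [4] defined a resistance for directed graphs that retains the link between resistance and the variance of noisy consensus. They computed it for directed paths, directed cycles and unweighted directed trees [5], and Fitch used it to symmetrize and partition digraphs [6]. To use it on a general large network, one needs an efficient algorithm.

Stationary distributions and commute times of digraphs can be computed in almost linear time, because they reduce to directed Laplacian systems [7], [8]. There are also notions of directed resistance based on such systems [9]. The resistance of [4] is instead defined by a Lyapunov equation in about $N^2$ unknowns. Dense methods such as [10] must write down all of these unknowns. One can also regard the equation as a linear system on the product of the graph with itself, and then [8] gives $MN^{1+o(1)}$ operations under polynomial conditioning. We know of no earlier subquadratic bound for general sparse digraphs, even for one pair of nodes.

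Large Lyapunov equations are often solved by the low-rank alternating direction implicit (ADI) iteration [11], [12], which solves one shifted linear system per step. For symmetric, polynomially conditioned matrices, polylogarithmically many steps suffice. For nonsymmetric matrices convergence can be slow and hard to predict [13], and the shifts are usually chosen heuristically [14]. Moreover, complex shifts lead to systems that are not Laplacian.

In this work we show that, in a polynomially conditioned digraph, $MN^{1/2+o(1)}$ operations give a resistance to any inverse-polynomial accuracy (Theorem 1). The same bound holds for the state of a consensus system, or the distribution of a continuous-time Markov chain, at a polynomially large time (Theorem 2). Conversely, lowering the exponent for sparse graphs in either problem would refute the $k$-Cycle Hypothesis [15] (Theorem 3). Under that hypothesis, accurate directed resistances are therefore polynomially harder to compute than undirected resistances or directed commute times.

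Section II fixes notation and states two results that we use. Section III reduces the problem to shifted linear systems. Section IV bounds the number of these systems and shows how to choose and solve them. Section V assembles the algorithms, Section VI proves the lower bound, and Section VII concludes.

## II. Background and notation

A graph has $N$ nodes, $M\ge N-1$ directed edges and weights $a_{k,j}\ge0$. Its Laplacian is $L=D-A$, where $A=[a_{k,j}]$ and $D$ is the diagonal matrix of out-degrees. The largest out-degree is $d$. The graph is *connected* if some node is reachable from all others, and *balanced* if each in-degree equals the corresponding out-degree. The matrices $e^{-tL}$, $t\geq 0$, are stochastic.

Let the rows of $Q$ be an orthonormal basis of $\mathbf 1^\perp$, and put $\Pi=Q^TQ$ and $\overline L=QLQ^T$. For a connected graph, [4] defines
$$
\overline L\Sigma+\Sigma\overline L^T=I,\qquad X=2Q^T\Sigma Q,\qquad r_{k,j}=(e_k-e_j)^TX(e_k-e_j).
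$$
The Kirchhoff index is $K_f=\sum_{k<j}r_{k,j}=N\operatorname{tr}X$, and the $\mathcal H_2$ norm of noisy consensus is $(K_f/2N)^{1/2}$. Since $QL=\overline LQ$, the integral formula for $\Sigma$ gives
$$
b^TXb=2\int_0^\infty\|e^{-tL^T}b\|^2\,dt\qquad(b\perp\mathbf 1).\tag{1}
$$
The product $dK_f$ is unchanged when all weights are scaled, and serves as our condition number.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the largest absolute row sum, and $\|\cdot\|_{\rm tr}$ for the trace norm. Singular values are $s_1\ge s_2\ge\cdots$. For a square matrix $Y$, put $\operatorname{Re}Y=(Y+Y^*)/2$ and $\operatorname{Im}Y=(Y-Y^*)/2\mathrm i$. We call $Y$ *accretive* if $\operatorname{Re}Y\succ0$.

A *shift* is a complex number $p$ with $\operatorname{Re}p>0$, and its *factor* is $\phi_p(z)=(z-p)/(z+\bar p)$. If $\operatorname{Re}Y\succeq\delta I\succ0$, then
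$$
\|\phi_p(Y)\|\le1,\qquad\|(Y+\bar p)^{-1}\|\le(\delta+\operatorname{Re}p)^{-1}.\tag{2}
$$

We count operations in exact real arithmetic, including comparisons, square roots and rounding. A quantity is *polynomial* if it is at most $N^C$ for a constant $C$. The notation $\tilde O$ hides powers of $\log N$. Hidden factors may depend on the fixed exponents, and $N$ is assumed large in terms of them. "With high probability" means with probability at least $1-N^{-C}$, for any prescribed $C$.

We use the following two published algorithms. Both succeed with high probability.

**Fact 1** ([7], [8]). *Let $P$ be a stochastic matrix with $O(M)$ nonzero entries, and let $1/\beta>1$ be polynomial. The PageRank vector $y^T=\beta\mathbf 1^T(I-(1-\beta)P)^{-1}$ can be computed to any inverse-polynomial accuracy in $MN^{o(1)}$ operations.*

For a contraction $V$, put $\partial_V(y)=(\|y\|^2-\|Vy\|^2)^{1/2}$. We say that a contraction $\tilde V$ is an *$\varepsilon$-approximation* of $V$ if
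$$
|x^*(\tilde V-V)y|\le\varepsilon\,\partial_{V^*}(x)\,\partial_V(y)\qquad(x,y\in\mathbb C^N).\tag{3}
$$
Up to a constant, this is the singular value approximation of [16].

**Fact 2** ([16]). *Consider a connected balanced graph, possibly with self-loops, with $O(M)$ edges and polynomial integer weights. Let $W=D^{-1/2}AD^{-1/2}$. For every polynomial integer $\ell\geq 1$ and $0<\varepsilon<1$, the nonzero entries of an $\varepsilon$-approximation of $W^\ell$ can be listed in $\tilde O(M\varepsilon^{-O(1)})$ operations.*

## III. Reduction to shifted linear systems

We begin by checking that resistances are insensitive to a small amount of damping and a small change in the weights.

**Lemma 1.** *Let $L$ be the Laplacian of a connected graph with $d=1$, and let $L'$ be a Laplacian with $\|L-L'\|_\infty\le\zeta$. Let $B=L'+\delta I$ with $\delta>0$, and let $b=e_k-e_j$ with $k\ne j$. Then $r_{k,j}\ge1/3$ and*
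$$
\Big|r_{k,j}-2\int_0^\infty\|e^{-tB^T}b\|^2dt\Big|\le\delta K_f^2+4\zeta/\delta^2 .
$$

*Proof.* Put $b_t=e^{-tL^T}b$. The diagonal entries of $e^{-tL}$ are at least $e^{-t}$, so the $k$th entry of $b_t$ is at least $1-2t$. Integrating over $[0,1/2]$ in (1) gives $r_{k,j}\ge1/3$.

Inserting $e^{-2\delta t}$ into (1) lowers its value by at most
$$
4\delta\int_0^\infty t\|b_t\|^2dt=2\delta\int_0^\infty b_s^TXb_s\,ds\le\delta\|X\|r_{k,j}\le\delta K_f^2 .
$$
By Duhamel's formula, $\|e^{-tL}-e^{-tL'}\|_\infty\le t\zeta$. Replacing $L$ by $L'$ therefore changes $\|b_t\|^2$ by at most $8t\zeta$. This contributes at most $2\int_0^\infty8t\zeta e^{-2\delta t}dt=4\zeta/\delta^2$. ∎

We use this freedom to make the graph balanced after a known rescaling. A similar device appears in [7].

**Lemma 2.** *Let $L$ be any Laplacian with $d\le1$, and let $1/\zeta\geq 1$ be polynomial. With high probability, $MN^{o(1)}$ operations produce an irreducible nonnegative matrix $\hat A$ with the following properties. It has $O(M)$ nonzero entries, all of them polynomial integers. Its $k$th row and $k$th column have the same sum $\hat d_k$. Finally, $L'=I-\hat D^{-1}\hat A$ satisfies $\|L-L'\|_\infty\le\zeta$, where $\hat D=\operatorname{diag}(\hat d_k)$.*

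*Proof.* Put $P=I-L$ and $\beta=\zeta/4$. The vector $y$ of Fact 1 has entries in $[\beta,N]$ and satisfies $y^T-(1-\beta)y^TP=\beta\mathbf 1^T$. Compute $\tilde y$ within $\beta/2$ of $y$ in the $1$-norm. Then, entrywise, $\tilde y\ge\beta/2$ and $(1-\beta)\tilde y^TP\le\tilde y^T$.

Put $R=2(N+2)/\beta^2$ and $\hat d_k=\lceil R\tilde y_k\rceil+1$. Let $A_0$ have entries $\lfloor(1-\beta)R\tilde y_kP_{k,j}\rfloor$. Its $k$th row and column sums are at most $\hat d_k-1$. Add $1$ along a cycle through all nodes. The remaining row and column deficits have equal totals. Remove them by repeatedly choosing a deficient row and column and adding the smaller deficit to their common entry. After at most $2N$ steps we obtain $\hat A$.

The stochastic matrices $P$ and $\hat D^{-1}\hat A$ both dominate $\hat D^{-1}A_0$ entrywise. The $k$th row sum of this last matrix is at least $1-\beta-(N+2)/(R\tilde y_k)\ge1-2\beta$. Hence $\|L-L'\|_\infty\le4\beta$. ∎

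Until the end of Section V, fix such an $\hat A$ and a number $\delta\in(0,1]$ with $1/\delta$ polynomial. Define
$$
B=L'+\delta I,\qquad W=\hat D^{-1/2}\hat A\hat D^{-1/2},\qquad T=\hat D^{1/2}B\hat D^{-1/2}=(1+\delta)I-W.
$$
Balance and the Cauchy–Schwarz inequality give $\|W\|\le1$. Thus $\operatorname{Re}T\succeq\delta I$ and $\|T\|\le3$. Everything proved for $T$ also holds for $T^T$, by transposing $\hat A$.

Given a vector $v_0$ and shifts $p_1,\dots,p_n$, the ADI iteration is
$$
h_l=\sqrt{2\operatorname{Re}p_l},\qquad z_l=h_l(B+\bar p_l)^{-1}v_{l-1},\qquad v_l=v_{l-1}-h_lz_l=\phi_{p_l}(B)v_{l-1}.\tag{4}
$$
Direct expansion gives $v_{l-1}v_{l-1}^*-v_lv_l^*=Bz_lz_l^*+z_lz_l^*B^T$. Summing and integrating, we obtain the standard identity
$$
\int_0^\infty e^{-tB}v_0v_0^*e^{-tB^T}dt=\sum_{l=1}^nz_lz_l^*+\int_0^\infty e^{-tB}v_nv_n^*e^{-tB^T}dt.\tag{5}
$$
Since $\|e^{-tB}\|\le\sqrt Ne^{-\delta t}$, the last term has trace at most $N\|v_n\|^2/2\delta$. Our task is therefore to make $v_n$ small at low cost.

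## IV. Choosing and solving the shifted systems

In Section IV-A we show that $\tilde O(\sqrt N)$ suitable shifts exist. That proof does not find them cheaply, so in Section IV-B we give a rule that does almost as well. In Section IV-C we solve each shifted system in almost linear time.

### A. Few shifts are needed

The *angles* $\theta_1(Y)\ge\theta_2(Y)\ge\cdots$ of an accretive matrix $Y$ are the arctangents of the eigenvalues of $(\operatorname{Re}Y)^{-1}\operatorname{Im}Y$. They are invariant under congruence, and $Y=C^*\operatorname{diag}(e^{\mathrm i\theta_l})C$ for some invertible $C$.

Cohen et al. [7] used cycle decompositions to bound the sum of the squared tangents of the angles of a balanced Laplacian by $O(N^2)$. We need a bound on the sum of their absolute values. It follows from the triangle inequality for undirected resistance.

**Lemma 3.** $\sum_l|\tan\theta_l(T)|\le\nu$, *where* $\nu:=N\log_2N$.

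*Proof.* Take the graph of $\hat A$, discard its self-loops, and join each node $k$ to a new node $0$ by an undirected edge of weight $\delta\hat d_k$. The result is balanced; denote its weights by $a_{k,j}$. Deleting row and column $0$ from its Laplacian leaves $F=\hat D^{1/2}T\hat D^{1/2}$.

Put $S=\operatorname{Re}F$, $e_0=0$, $y_k=S^{-1/2}e_k$ and $\rho_{k,j}=\|y_k-y_j\|^2$. Then $\rho$ is the effective resistance of the undirected graph with weights $(a_{k,j}+a_{j,k})/2$, so it is a metric [1]. From $S=\frac12\sum a_{k,j}(e_k-e_j)(e_k-e_j)^T$ we get Foster's identity $\sum a_{k,j}\rho_{k,j}=2N$. Writing $x\wedge y=xy^T-yx^T$, we also have
$$
\sum_l|\tan\theta_l(T)|=\tfrac12\Big\|\sum_{k,j}a_{k,j}\,y_k\wedge y_j\Big\|_{\rm tr}.\tag{6}
$$

For a cyclic sequence $\mathcal C$ of at most $N+1$ nodes, let $\alpha(\mathcal C)$ and $\rho(\mathcal C)$ be the sums of $y_k\wedge y_j$ and of $\rho_{k,j}$ over consecutive pairs. The matrix
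$$
x\wedge y+y\wedge z-x\wedge z=(y-x)\wedge(z-y)
$$
has trace norm at most $\|y-x\|^2+\|z-y\|^2$. Deleting every second node of $\mathcal C$ therefore changes $\alpha(\mathcal C)$ by at most $\rho(\mathcal C)$ in trace norm. By the triangle inequality, the deletion does not increase $\rho(\mathcal C)$. After $\lfloor\log_2N\rfloor$ rounds at most two nodes remain, and then $\alpha=0$. Hence $\|\alpha(\mathcal C)\|_{\rm tr}\le\rho(\mathcal C)\log_2N$.

The weights of a balanced graph are a positive combination of simple directed cycles. Summing over these cycles bounds (6) by $\frac12\cdot2N\log_2N$. ∎

Next we pass from angles to singular values. The proof combines inequalities of Horn and Steinberg [17] and J. E. Cohen [18] with a square-root inequality of the kind studied in [19]. We include their short proofs. Powers and logarithms are principal.

**Lemma 4.** *For $\tau>0$ and $1\le m\le N$, the matrices $G_\pm=e^{-\pi\tau/2}T^{\pm\mathrm i\tau}$ satisfy $s_m(G_\pm)\le e^{-\tau m/2\nu}$.*

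*Proof.* For accretive $Y$, put $\Theta_m(Y)=\sum_{l\le m}\theta_l(Y)$. We first show that the arguments of any $m$ eigenvalues of $Y$ sum to at most $\Theta_m(Y)$. Let $Y_m$ be a leading block of a Schur form of $Y$ having these eigenvalues. Consider the path $\operatorname{Re}Y_m+\mathrm it\operatorname{Im}Y_m$, $0\le t\le1$. Along it, the sum of the eigenvalue arguments and the sum of the angles are both continuous arguments of the determinant, and both vanish at $t=0$. They are therefore equal. By the Courant–Fischer theorem $\theta_l(Y_m)\le\theta_l(Y)$, which proves the claim.

The square root $Z=\frac1\pi\int_0^\infty t^{-1/2}(I+tY^{-1})^{-1}dt$ of $Y$ is accretive. Writing $Z=C^*\operatorname{diag}(e^{\mathrm i\theta_l(Z)})C$ shows that $Z(Z^*)^{-1}$ has eigenvalues $e^{2\mathrm i\theta_l(Z)}$. This matrix equals $Y(Z^*Z)^{-1}$, which is similar to the matrix $(Z^*Z)^{-1/2}Y(Z^*Z)^{-1/2}$ congruent to $Y$. The claim gives $2\Theta_m(Z)\le\Theta_m(Y)$.

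Thus $n\Theta_m(T^{1/n})\le\Theta_m(T)$ whenever $n$ is a power of $2$. Since $T^{1/n}=I+n^{-1}\log T+O(n^{-2})$, the $m$ largest eigenvalues of $\operatorname{Im}\log T$ sum to at most $\Theta_m(T)$.

Let $U$ have $m$ orthonormal columns, put $U_\tau=T^{-\mathrm i\tau}U$, and let $E_\tau$ be the orthogonal projection onto its range. Then
$$
\frac{d}{d\tau}\log\det U_\tau^*U_\tau=2\operatorname{tr}(E_\tau\operatorname{Im}\log T)\le2\Theta_m(T).
$$
Hence $s_1(G_-)\cdots s_m(G_-)\le\exp(-\tau\sum_{l\le m}(\pi/2-\theta_l(T)))$. The function $\operatorname{arccot}$ is convex and decreasing on $[0,\infty)$, so Lemma 3 gives
$$
\sum_{l\le m}\Big(\frac\pi2-\theta_l\Big)\ge\sum_{l\le m}\operatorname{arccot}|\tan\theta_l|\ge m\arctan\frac m\nu\ge\frac{m^2}{2\nu}.
$$
This proves the bound for $G_-$. Applying it to $T^*$ and taking adjoints proves it for $G_+$. ∎

We now use geometrically spaced real shifts, as in the symmetric case, to remove all but a few directions. Complex shifts remove the rest.

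**Lemma 5.** *There is a product $\Phi$ of at most $K=O(\sqrt N\log^{3/2}N)$ factors with $\|\Phi(T)\|\le1/N$.*

*Proof.* Put $\tau=\sqrt\nu$ and $p_l=e^{l\pi/\tau}$ for $l\in\mathbb Z$. The product
$$
\Psi_\infty=\prod_{l\le0}\phi_{p_l}\prod_{l>0}(-\phi_{p_l})
$$
is analytic and bounded by $1$ in the right half-plane, and $\Psi_\infty(e^{\pi/\tau}z)=-\Psi_\infty(z)$. It is therefore an odd analytic function of $w=z^{\mathrm i\tau}$ on the annulus $e^{-\pi\tau/2}<|w|<e^{\pi\tau/2}$. Its Laurent coefficients satisfy $c_0=0$ and $|c_n|\le e^{-|n|\pi\tau/2}$. Lemma 4 with $m=1$ then gives
$$
\Psi_\infty(T)=G_+C_++G_-C_-,\qquad\|C_\pm\|\le(1-e^{-1/2\tau})^{-1}\le3\tau .
$$
By Weyl's inequality and Lemma 4, $s_{2m}(\Psi_\infty(T))\le6\tau e^{-m/2\tau}$ whenever $2m\le N$.

Let $\Psi=\prod_{|l|\le l_0}\phi_{p_l}$. Each term omitted from $\Psi_\infty(T)$ has the form $(I-C_l)(I+C_l)^{-1}$, where $C_l$ is $T/p_l$ or $p_lT^{-1}$. For some $l_0=O(\tau\log N)$ the norms of these $C_l$ sum to at most $1/2$. The omitted product then has an inverse of norm at most $4$. Hence, for some $m=O(\tau\log N)$ with $2m\le N$,
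$$
s_{2m}(\Psi(T))\le\beta:=\delta/2N^2 .
$$

Let the columns of $U$ be the first $2m$ left singular vectors of $\Psi(T)$. Put $T_U=U^*TU$ and $Y=U^*\Psi(T)$. Then $\operatorname{Re}T_U\succeq\delta I$, and
$$
YT-T_UY=U^*T(I-UU^*)\Psi(T)
$$
has norm at most $3\beta$. For any shift $p$, the matrix
$$
Y\phi_p(T)-\phi_p(T_U)Y=2(\operatorname{Re}p)(T_U+\bar p)^{-1}(YT-T_UY)(T+\bar p)^{-1}
$$
has norm at most $3\beta/2\delta$, by (2).

Let $\Omega$ be the product of the factors whose shifts are the $2m$ eigenvalues of $T_U$. By the Cayley–Hamilton theorem, $\Omega(T_U)=0$. All factors are contractions, so telescoping gives $\|Y\Omega(T)\|\le3m\beta/\delta$. Thus $\Phi=\Psi\Omega$ satisfies $\|\Phi(T)\|\le\beta+3m\beta/\delta\le1/N$. ∎

### B. Good shifts can be found by bisection

For a real interval $J$ with midpoint $\omega$ and half-length $\gamma$, and a unit vector $v$, define
$$
p_J=\gamma+\mathrm i\omega,\qquad\chi_J(z)=\frac{\gamma}{z+\bar p_J},\qquad\mu_v(J)=\operatorname{Re}\,v^*\chi_J(T)v .
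$$
Evaluating $\mu_v(J)$ takes one shifted solve. With $K$ as in Lemma 5, put $\Lambda=\lceil\log_2(N^2/\delta)\rceil$ and $\eta=1/(200\Lambda K)$.

The *bisection rule* for $v$ starts from $[-12,12]$. For each current interval $J$, it estimates $\mu_v(J)$ within $\eta/2$, and bisects $J$ if the estimate exceeds $3\eta/2$. Let $\mathcal P$ be the final partition, and put $\Phi_v=\prod_{J\in\mathcal P}\phi_{p_J}^2$.

**Lemma 6.** *The bisection rule examines $O(\Lambda^2K)$ intervals, and*
$$
\|\Phi_v(T)v\|^2\le1-\frac1{72\Lambda^2}.
$$

*Proof.* We use a finite-dimensional form of the Sz.-Nagy–Foias model [20]. Consider strictly proper rational vector functions without imaginary poles, with the inner product $\langle f,g\rangle=\int_{\mathbb R}f(\mathrm i\xi)^*g(\mathrm i\xi)\,d\xi$. Partial fractions split such a function orthogonally into a part $P_+f$ with poles in the right half-plane and a part $P_-f$ with poles in the left half-plane. Define
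$$
f_x(z)=\pi^{-1/2}(\operatorname{Re}T)^{1/2}(T-z)^{-1}x .
$$
By Plancherel's theorem, $\|f_x\|^2=-\int_0^\infty\frac d{dt}\|e^{-tT}x\|^2dt=\|x\|^2$.

Let $\psi$ be a proper scalar rational function with poles only in the open left half-plane. Then $(\psi(z)I-\psi(T))(T-z)^{-1}$ has no poles in the closed right half-plane. Hence
$$
P_+(\psi f_v)=f_{\psi(T)v},\qquad x^*\psi(T)v=\langle f_x,\psi f_v\rangle.\tag{7}
$$
On the imaginary axis, $\operatorname{Re}\chi_J=|\chi_J|^2=\gamma^2/(\gamma^2+(\xi-\omega)^2)$. For unit vectors $x$ and $v$, (7) and the Cauchy–Schwarz inequality therefore give
$$
\mu_v(J)=\|\chi_Jf_v\|^2,\qquad|x^*\chi_J(T)^2v|^2\le\mu_x(J)\mu_v(J).\tag{8}
$$

*The number of intervals.* A bisected interval has $\eta\le\mu_v(J)\le\gamma/\delta$, so at most $\Lambda$ different lengths occur. Intervals of one length have midpoints at least $2\gamma$ apart, so their functions $|\chi_J(\mathrm i\xi)|^2$ sum to at most $1+\pi/2<3$. Summing over all examined intervals, we find
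$$
\sum_J|\chi_J(\mathrm i\xi)|^2\le3\Lambda,\qquad\sum_J\mu_x(J)\le3\Lambda\quad(\|x\|=1).\tag{9}
$$
Thus at most $3\Lambda/\eta=600\Lambda^2K$ intervals are bisected.

*The vectors $w_J=\chi_J(T)^2v$ are small.* For $\operatorname{Re}s>0$ and any shift $p$,
$$
(T+s)^{-1}=\frac{2\operatorname{Re}p}{s+p}(T+\bar p)^{-1}+\frac{s-\bar p}{s+p}(T+s)^{-1}\phi_p(T),
$$
and $|s-\bar p|\le|s+p|$. Apply this identity to $v$, using the shifts of Lemma 5 in succession. The first terms lie in a subspace of dimension at most $K$ that does not depend on $s$. If $E$ is the orthogonal projection onto that subspace, then
$$
\|(I-E)(T+s)^{-1}v\|\le\frac1{N\operatorname{Re}s}.
$$
Cauchy's estimate for the derivative, on the circle $|s-\bar p_J|=\gamma/2$, gives $\|(I-E)w_J\|\le4/N$.

Every $J\in\mathcal P$ has $\mu_v(J)\le2\eta$. Apply (8) and (9) with $x$ running through an orthonormal basis of the range of $E$. This gives
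$$
\sum_{J\in\mathcal P}\|w_J\|^2\le6\eta\Lambda K+16|\mathcal P|/N^2\le\tfrac1{16}.\tag{10}
$$

*The decrease in norm.* Let $\psi=\sum_{J\in\mathcal P}\pm\chi_J^2$, with independent uniform signs. The function $\psi/\Phi_v$ is proper and has poles only in the right half-plane. Therefore
$$
P_-(\psi f_v)=P_-\big((\psi/\Phi_v)\,P_-(\Phi_vf_v)\big).
$$
On the imaginary axis, $|\Phi_v|=1$ and $|\psi|\le3\Lambda$. Taking norms and using (7), we get
$$
\|\psi f_v\|^2-\|\psi(T)v\|^2\le9\Lambda^2\big(1-\|\Phi_v(T)v\|^2\big).
$$
The mean of the left side is $\sum_{J\in\mathcal P}(\|\chi_J^2f_v\|^2-\|w_J\|^2)$.

For $|\xi|>12$ we have $\|f_v(\mathrm i\xi)\|^2\le3/(\pi(|\xi|-3)^2)$, so $[-12,12]$ carries at least $3/4$ of $\|f_v\|^2$. Also $|\chi_J(\mathrm i\xi)|^4\ge1/4$ for $\xi\in J$. By (10), the mean is at least $3/16-1/16=1/8$, which proves the lemma. ∎

### C. Every shifted system can be solved in almost linear time

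The next lemma adapts the recursive solvers of [21] and [8]. The idea of using one sparse approximation for all complex phases comes from [22] and [16].

**Lemma 7.** *Fix $C>0$. With high probability, a preprocessing step of $MN^{o(1)}$ operations achieves the following. For every $s$ with $\operatorname{Re}s\ge0$, a linear operator within $N^{-C}$ of $(T+s)^{-1}$ can be applied to any vector in $MN^{o(1)}$ operations.*

*Proof.* We have $(T+s)^{-1}=z(I-zW)^{-1}$, where $z=1/(1+\delta+s)$ and $|z|\le1-\delta/2$. Put $\beta=\min(N^{-C},\delta/10)$ and $q=2^{\lceil\sqrt{\log N}\rceil}$. Let $n$ be the least integer with $(1-\delta/2)^{q^n}\le\beta/2$. Then $q^n$ is polynomial and $n=O(\sqrt{\log N})$.

Set $W_0=W$ and $\varepsilon=1/(100q)$. Using Fact 2, compute an $\varepsilon$-approximation $W_l$ of $W^{q^l}$ for $1\le l\le n$. This is the only random step, and it does not depend on $s$.

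Fix $l<n$, and put $V=W^{q^l}$ and $\Delta=W_l-V$. Then
$$
W_l^q-V^q=\sum_{a+b=q-1}V^a\Delta V^b+\sum_{a+b\le q-2}V^a\Delta W_l^{q-2-a-b}\Delta V^b .
$$
By (3), $\|\Delta y\|\le\varepsilon\partial_V(y)$. Also $\partial_V(V^by)\le\partial_{V^q}(y)$ for $b<q$, and both statements have analogues for adjoints. Since $q\varepsilon+q^2\varepsilon^2\le1/50$, the matrix $W_l^q$ is a $\frac1{50}$-approximation of $V^q$. So is $W_{l+1}$.

Write $u=z^{q^{l+1}}$ and
$$
F_l=I-z^{q^l}W_l,\qquad\hat F=I-uW_l^q,\qquad S=\operatorname{Re}(I-uV^q),\qquad\|y\|_S^2=y^*Sy .
$$
The eigenvalues of $S$ lie in $[\delta/2,2]$. Expanding $\|y-uV^qy\|^2\ge0$ gives $\partial_{V^q}(y)^2\le2\|y\|_S^2$, and the same bound holds for the adjoint. Thus the forms $x^*\hat Fy$ and $x^*F_{l+1}y$ each differ from $x^*(I-uV^q)y$ by at most $\|x\|_S\|y\|_S/25$. For $x=(I-F_{l+1}^{-1}\hat F)y$, it follows that
$$
\tfrac{24}{25}\|x\|_S^2\le\operatorname{Re}x^*F_{l+1}x=\operatorname{Re}x^*(F_{l+1}-\hat F)y\le\tfrac2{25}\|x\|_S\|y\|_S .
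$$
Hence $\|I-F_{l+1}^{-1}\hat F\|_S\le1/12$.

We now construct operators $Z_l$ with $\|Z_l-F_l^{-1}\|\le\beta$, beginning with $Z_n=I$. Given $Z_{l+1}$, we have
$$
\|I-Z_{l+1}\hat F\|_S\le1/12+4\beta/\sqrt\delta\le1/2 .
$$
So $O(\log N)$ steps of Richardson iteration, preconditioned by $Z_{l+1}$, give an operator within $\beta/q$ of $\hat F^{-1}$. Since
$$
F_l^{-1}=\sum_{a=0}^{q-1}(z^{q^l}W_l)^a\,\hat F^{-1},
$$
multiplying that operator by the sum defines $Z_l$.

Applying $Z_l$ takes $O(\log N)$ calls to $Z_{l+1}$ and $O(q\log N)$ products with $W_l$. The cost of $Z_0$ is therefore $O(\log N)^n\,\tilde O(Mq^{O(1)})=MN^{o(1)}$. ∎

## V. Computing resistances and trajectories

Lemmas 6 and 7 together give an efficient version of (4).

**Lemma 8.** *Fix $C>0$. With high probability, for every $v_0$, one can find in $MN^{1/2+o(1)}$ operations shifts $p_1,\dots,p_n$ and vectors $\tilde z_1,\dots,\tilde z_n$ such that $n=\tilde O(\sqrt N)$, $|p_l|\le24$, and the exact iteration (4) satisfies*
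$$
\|v_n\|\le N^{-C}\|v_0\|,\qquad\|\tilde z_l-z_l\|\le N^{-C}\|v_0\| .
$$
*The same holds with $B^T$ in place of $B$.*

*Proof.* The condition number of $\hat D$ is polynomial, so after increasing $C$ we may work with $T$ or $T^T$. Proceed in rounds. In each round, apply the bisection rule to the current computed vector, normalized, and then perform (4) twice for each shift $p_J$ with $J\in\mathcal P$. Stop if the vector vanishes. Use Lemma 7, with a small inverse-polynomial error $\beta$, for all solves.

Each step adds an error of $O(\beta)$ times the norm of the current vector. By (2), later steps do not amplify it. By Lemma 6, each round therefore multiplies the squared norm of the computed vector by at most $1-1/(100\Lambda^2)$. Thus $O(\Lambda^2\log N)$ rounds suffice, each using $O(\Lambda^2K)$ solves. The exact iteration with the same shifts stays within $O(n\beta)\|v_0\|$ of the computed vectors $v_l$. By (2), its vectors $z_l$ stay within $O(n\beta/\delta)\|v_0\|$ of the computed ones. ∎

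This brings us to the main algorithmic result.

**Theorem 1.** *Fix $c>0$. Let a connected directed graph satisfy $dK_f\le N^c$, and let $N^{-c}\le\varepsilon<1$. There are randomized algorithms that do the following with high probability.*

(i) *Given $k$ and $j$, compute $r_{k,j}$ within a factor $1\pm\varepsilon$ in $MN^{1/2+o(1)}$ operations.*

(ii) *In $\varepsilon^{-2}MN^{1/2+o(1)}$ operations, compute $K_f$ within a factor $1\pm\varepsilon$, together with a table of $O(\varepsilon^{-2}\log N)$ numbers per node. From this table, every $r_{k,j}$ can be obtained within a factor $1\pm\varepsilon$ in $O(\varepsilon^{-2}\log N)$ operations.*

*Proof.* Scale the weights so that $d=1$. Take $\delta=\varepsilon/(24N^{2c})$, and apply Lemma 2 with $\zeta=\varepsilon\delta^2/96$. By Lemma 1, for every $b=e_k-e_j$ with $k\neq j$, the number
$$
r'=2\int_0^\infty\|e^{-tB^T}b\|^2dt
$$
is within a factor $1\pm\varepsilon/4$ of $r_{k,j}$, and $r'\ge1/4$. We now take $C$ in Lemma 8 sufficiently large.

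(i) Apply Lemma 8 to $B^T$ with $v_0=b$, and return $2\sum_l\|\tilde z_l\|^2$. By the trace of (5), this differs from $r'$ by less than $\varepsilon/100$.

(ii) We use random probing, as in [23] and [3]. Draw a vector $g$ of independent uniform signs and apply Lemma 8 to $B$ with $v_0=g$. Then form $y=\sqrt2\sum_l\pm\tilde z_l$ with fresh independent signs. Put $Y=|y_k-y_j|^2$. By (5), and up to an arbitrarily small inverse-polynomial error,
$$
\mathbb E[Y\mid g]=2\int_0^\infty(b^Te^{-tB}g)^2dt .
$$
The right side has mean $r'$.

Vectors $u_l$ in any Hilbert space satisfy $\mathbb E\|\sum\pm u_l\|^4\le3(\sum\|u_l\|^2)^2$. Apply this first to the fresh signs, and then to $g$ with the space $L^2(0,\infty)$. We obtain $\mathbb EY^2\le10(\mathbb EY)^2$. By Minkowski's inequality, the same moment bound holds for $\sum_{k<j}|y_k-y_j|^2=N\|\Pi y\|^2$, which can be evaluated in $O(N)$ operations.

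Store $O(\log N)$ groups of $O(\varepsilon^{-2})$ independent samples of $y$. Estimate each quantity by the median of its group means. The inequalities of Chebyshev and Chernoff, with a union bound over the pairs, complete the proof. ∎

The vectors $z_l$ also describe the noise-free dynamics. No assumption on connectivity or on $K_f$ is needed here.

**Theorem 2.** *Fix $c>0$. For any directed graph, any vector $v$ and any $t\ge0$ with $dt\le N^c$, the vectors $e^{-tL}v$ and $e^{-tL^T}v$ can be computed within $N^{-c}\|v\|$, with high probability, in $MN^{1/2+o(1)}$ operations.*

*Proof.* Scale so that $d=1$, and take $\delta=N^{-c}$. Then $e^{\delta t}\le e$ and $\|e^{-tL}-e^{\delta t}e^{-tB}\|\le\sqrt N\,t\zeta$. Taking $\zeta$ small, it suffices to approximate $e^{-tB}v$. The transpose is treated identically.

Apply Lemma 8 with $v_0=v$. Let $Z$ have columns $z_l$, and let $h$ have entries $h_l$. Let $H$ be lower triangular, with $H_{l,l}=p_l$ and $H_{m,l}=h_mh_l$ for $m>l$. From (4), $Bz_l=p_lz_l+h_lv_l$ and $v_l=v_n+\sum_{m>l}h_mz_m$. Hence
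$$
BZ=ZH+v_nh^T,\qquad v=Zh+v_n,\qquad H+H^*=hh^T\succeq0 .
$$
The error $x(t)=e^{-tB}v-Ze^{-tH}h$ satisfies $x(0)=v_n$ and $\dot x=-Bx-v_nh^Te^{-tH}h$. Since $\|e^{-tH}\|\le1$,
$$
\|x(t)\|\le\sqrt N\,(1+t\|h\|^2)\|v_n\| .
$$
A Taylor polynomial followed by $O(\log N)$ squarings gives $e^{-tH}$ to any inverse-polynomial accuracy in $\tilde O(n^3)=\tilde O(N^{3/2})$ operations. For large $C$, both $x(t)$ and the error from replacing $z_l$ by $\tilde z_l$ are as small as required. ∎

## VI. The exponent is conditionally optimal

The *$k$-Cycle Hypothesis* [15] asserts that for every $\varepsilon>0$ there is a length $\ell$ such that no randomized algorithm detects a directed cycle of length $\ell$ in graphs with $m$ edges in time $O(m^{2-\varepsilon})$. It is unproved. Our reduction is unconditional and works on a word RAM as well as in real arithmetic. The hypothesis is to be read in the model used by the algorithm.

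We first show that a balanced graph can simulate a walk that is killed on leaving an acyclic graph.

**Lemma 9.** *Let $A$ be the adjacency matrix of an acyclic graph, with all row and column sums at most $1$, and put $E(t)=e^{-t(I-A)}$. Take two copies of this graph, with nodes $x^+$ and $x^-$, and add a node $0$. Give $(x^\pm,0)$ the weight $1-\sum_ya_{x,y}$ and $(0,x^\pm)$ the weight $1-\sum_ya_{y,x}$. The resulting graph is connected and balanced, and*
$$
[e^{-tL}]_{k^+,x^+}-[e^{-tL}]_{k^+,x^-}=E_{k,x}(t),\tag{11}
$$
$$
r_{k^+,j^-}-r_{k^+,j^+}=4\int_0^\infty\sum_xE_{k,x}(t)E_{j,x}(t)\,dt.\tag{12}
$$

*Proof.* Every node other than $0$ has in-degree and out-degree $1$, so the graph is balanced. By acyclicity, every node reaches $0$.

The matrix $L^T$ maps $(u,-u,0)$ to $((I-A)^Tu,-(I-A)^Tu,0)$. Hence row $j^+$ of $e^{-tL}$ minus row $j^-$ equals $(E_{j,\cdot},-E_{j,\cdot},0)$. Together with the symmetry between the copies, this gives (11).

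Rows $j^+$ and $j^-$ have equal norms. By (1), the left side of (12) is therefore four times the integral of the inner product of their difference with row $k^+$. Applying (11) gives (12). ∎

Potechin and Shallit [24] used two tapped paths to encode triangle detection in the lengths of words accepted by an automaton. We use the same arrangement, with a third path as a clock. A continuous-time walk along $N$ edges keeps time only to within about $\sqrt N$, so about $\sqrt N$ taps can be distinguished. This is the source of the exponent.

**Theorem 3.** *Let $\alpha\ge1$, and consider connected balanced graphs with $M\le4N$ and integer weights at most $N$. Suppose that, for every fixed $c$, a bounded-error randomized algorithm computes a given resistance in such graphs within a factor $1\pm N^{-c}$ in time $O(N^\alpha)$. Then, for every fixed $\ell\geq 3$, directed cycles of length $\ell$ can be detected in graphs with $m$ edges in randomized time $m^{\alpha+1/2+o(1)}$. Consequently, the $k$-Cycle Hypothesis implies $\alpha\ge3/2$.*

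*The same statements hold for computing a given entry of $e^{-L}$ with additive error $N^{-c}$.*

*Proof.* We first bound the resistances in this class. A unit vector $b\perp\mathbf 1$ has two entries that differ by at least $N^{-1/2}$. In the undirected graph with Laplacian $\operatorname{Re}L$, the corresponding nodes are joined by a path whose weights are at least $1/2$. Hence $b^TLb\ge1/(2N^2)$, and (1) gives $r_{k,j}\le4N^2$. In particular $dK_f\le2N^6$, so these graphs are covered by Theorem 1.

*Layering the input.* Discard isolated nodes of the input graph. Following [25], color its nodes uniformly at random from $\mathbb Z/\ell\mathbb Z$, and keep only the edges that increase the color by $1$. A given $\ell$-cycle survives with probability at least $\ell^{-\ell}$, and every surviving closed walk of length $\ell$ is a simple cycle.

Split each node of color $0$ into a source, which keeps its outgoing edges, and a sink, which keeps its incoming edges. The graph is now acyclic, and every path from one of these sources to one of these sinks has $\ell$ edges. Divide the nodes of color $0$ into $O(\sqrt m)$ groups of size $q=\lceil\sqrt m\rceil$, padding the last group with isolated nodes. For a group with sources $s_a$ and sinks $t_a$, $1\le a\le q$, we must decide whether some $s_a$ reaches $t_a$.

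*The graph for one group.* Put
$$
\Delta=q\lceil\log^2m\rceil,\qquad n=q\Delta,\qquad n_0=n+\ell+3 .
$$
Add three disjoint directed paths: $u_0\to\dots\to u_n$, $w_0\to\dots\to w_n$, and a path of $n_0-1$ edges starting at a node $j$. Give their edges the weight $1-1/n_0$. Add the edges $(u_{a\Delta},s_a)$ and $(t_a,w_{a\Delta})$ for $1\le a\le q$. Add edges from $w_n$ and from the end of the third path to a new node $o$. Give these connecting edges, and all edges of the layered graph, the weight $1/n_0$.

Since $n_0>m$, the resulting matrix $A$ satisfies the assumptions of Lemma 9. Put $k=u_0$. A path from $k$ to $o$ through $s_a$ and $t_{a'}$ has
$$
n_0+(a-a')\Delta\le2n_0
$$
edges. The products of the weights along all paths from $k$ to $o$ sum to at most $1$. A path with $a=a'$ contributes at least $n_0^{-\ell-3}/4$. The unique path from $j$ to $o$ has $n_0$ edges, and the product $\beta$ of its weights lies in $[1/(4n_0),1]$.

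*Reading the answer.* The only node reachable from both $k$ and $j$ is $o$. Since $E(t)=\sum_le^{-t}t^lA^l/l!$, the integral in (12) equals
$$
\sigma=\beta\sum_l[A^l]_{k,o}\binom{l+n_0}{l}2^{-l-n_0-1}.
$$
If some $s_a$ reaches $t_a$, the term $l=n_0$ gives $\sigma\ge n_0^{-\ell-6}$ for large $m$. Otherwise every contributing $l$ has $|l-n_0|\ge\Delta$, and Hoeffding's inequality gives
$$
\sigma\le e^{-\Delta^2/6n_0}\le e^{-(\log^2m)/12}.
$$
This is smaller than any fixed inverse power of $m$.

Multiply all weights in the graph of Lemma 9 by $n_0$, which divides its resistances by $n_0$. The graph now has $N=\Theta(m\log^2m)$ nodes, at most $4N$ edges, and integer weights at most $N$. Since its resistances are at most $4N^2$, estimates of the two resistances in (12) with $c=\ell+10$ distinguish the two cases. Repeat each estimate $O(\log m)$ times and take the median. Doing this for all groups and for constantly many colorings takes time $m^{\alpha+1/2+o(1)}$.

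For the last statement, (11) shows that two entries of $e^{-L}$ in the scaled graph differ by
$$
E_{k,o}(n_0)=\sum_l[A^l]_{k,o}\,e^{-n_0}n_0^l/l! .
$$
By Stirling's formula, this is at least $n_0^{-\ell-4}$ in the first case. By the Poisson tail bound, it is at most $e^{-\Delta^2/4n_0}$ in the second. The same argument then applies. ∎

## VII. Conclusions

In a polynomially conditioned digraph, the effective resistance of [4] can be computed to inverse-polynomial accuracy in $MN^{1/2+o(1)}$ operations. The same cost gives every resistance, in implicit form, and the $\mathcal H_2$ norm of consensus to any fixed relative accuracy. For sparse graphs and inverse-polynomial accuracy, the exponent is exactly $3/2$ if the $k$-Cycle Hypothesis holds.

These results are asymptotic. The hidden factors are large, and we have not analyzed floating-point error. The lower bound concerns sparse graphs, and the accuracy it requires grows with the cycle length. It leaves open whether directed resistances can be approximated within a fixed factor in almost linear time.

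## References

[1] D. J. Klein and M. Randić, "Resistance distance," *J. Math. Chem.*, vol. 12, 1993.

[2] D. A. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems," *SIAM J. Matrix Anal. Appl.*, vol. 35, 2014.

[3] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, vol. 40, 2011.

[4] G. F. Young, L. Scardovi, and N. E. Leonard, "A new notion of effective resistance for directed graphs—Part I: Definition and properties," arXiv:1310.5163.

[5] G. F. Young, L. Scardovi, and N. E. Leonard, "A new notion of effective resistance for directed graphs—Part II: Computing resistances," arXiv:1310.5168.

[6] K. Fitch, "Effective resistance preserving directed graph symmetrization," arXiv:1802.09829.

[7] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford, and A. Vladu, "Faster algorithms for computing the stationary distribution, simulating random walks, and more," in *Proc. FOCS*, 2016.

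[8] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, and A. Vladu, "Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs," in *Proc. STOC*, 2017.

[9] T. Sugiyama and K. Sato, "Kron reduction and effective resistance of directed graphs," arXiv:2202.12560.

[10] R. H. Bartels and G. W. Stewart, "Solution of the matrix equation $AX+XB=C$," *Commun. ACM*, vol. 15, 1972.

[11] T. Penzl, "A cyclic low-rank Smith method for large sparse Lyapunov equations," *SIAM J. Sci. Comput.*, vol. 21, 2000.

[12] J.-R. Li and J. White, "Low rank solution of Lyapunov equations," *SIAM J. Matrix Anal. Appl.*, vol. 24, 2002.

[13] J. Baker, M. Embree, and J. Sabino, "Fast singular value decay for Lyapunov solutions with nonnormal coefficients," arXiv:1410.8741.

[14] P. Benner, P. Kürschner, and J. Saak, "Self-generating and efficient shift parameters in ADI methods for large Lyapunov and Sylvester equations," *Electron. Trans. Numer. Anal.*, vol. 43, 2014.

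[15] B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, and N. Wein, "Algorithms and hardness for diameter in dynamic graphs," in *Proc. ICALP*, 2019.

[16] A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford, and S. Vadhan, "Singular value approximation and sparsifying random walks on directed graphs," in *Proc. FOCS*, 2023; arXiv:2301.13541.

[17] A. Horn and R. Steinberg, "Eigenvalues of the unitary part of a matrix," *Pacific J. Math.*, vol. 9, 1959.

[18] J. E. Cohen, "Spectral inequalities for matrix exponentials," *Linear Algebra Appl.*, vol. 111, 1988.

[19] D. Zhao, A. Ringh, L. Qiu, and S. Z. Khong, "Low phase-rank approximation," *Linear Algebra Appl.*, vol. 639, 2022.

[20] B. Sz.-Nagy and C. Foias, *Harmonic Analysis of Operators on Hilbert Space*. North-Holland, 1970.

[21] R. Peng and D. A. Spielman, "An efficient parallel solver for SDD linear systems," in *Proc. STOC*, 2014.

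[22] A. Ahmadinejad, J. Kelner, J. Murtagh, J. Peebles, A. Sidford, and S. Vadhan, "High-precision estimation of random walks in small space," in *Proc. FOCS*, 2020.

[23] M. F. Hutchinson, "A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines," *Commun. Stat. Simul. Comput.*, vol. 18, 1989.

[24] A. Potechin and J. Shallit, "Lengths of words accepted by nondeterministic finite automata," *Inform. Process. Lett.*, vol. 162, 2020.

[25] N. Alon, R. Yuster, and U. Zwick, "Color-coding," *J. ACM*, vol. 42, 1995.
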